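# Resource Allocation in Multichannel Green Cellular Networks: An Approximation Ratio Above 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies user association, scheduling and channel allocation in networks of energy harvesting base stations, where all channels of a station draw on one battery. The objective is to maximize the number of users served by their deadlines. Mlika, Driouch and Ajib gave a $1/2$-approximation for one channel and a heuristic for several. We give a randomized polynomial-time algorithm, for any numbers of stations and channels, whose expected value is at least $1-1/e+\delta$ times the optimum, for an absolute constant $\delta>0$. As in their model, the problem is offline and unweighted, transmit powers are fixed, and rates do not depend on the schedule. For non-preemptive transmissions, the guarantee extends to finite batteries, release times and time-varying rates. If a transmission may carry a listed group of at most $M$ users, we obtain the ratio $1-1/e-\eta$ for all fixed $M$ and $\eta>0$, which is best possible as $M$ grows unless NP = RP. The results concern approximability: $\delta$ is tiny and the polynomials have very large degree.

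**Index Terms.** Energy harvesting, channel allocation, user association, scheduling, approximation algorithms.

## I. Introduction

Dense cellular networks can reduce their use of grid power by deploying energy harvesting base stations (EBSs). An EBS serves several users at once on orthogonal channels, but it pays for all of them from one battery. A transmission on one channel can therefore block transmissions on every other channel, at that time or much later.

Mlika, Driouch and Ajib [1] formalized the resulting problem as resource allocation with energy and deadline constraints (*RAED*). They solved the case of one channel and one EBS exactly, and approximated the case of one channel and many EBSs within $1/2$. For multiple channels they gave a heuristic with no guarantee. In this paper we show that the full problem can be approximated within a constant larger than $1-1/e$.

### A. Related Work

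Without energy constraints, *RAED* is a throughput maximization problem on unrelated machines. Chuzhoy, Ostrovsky and Rabani [2] obtain the ratio $1-1/e-\varepsilon$ when each job has a list of admissible intervals. This is the best published ratio we know in that generality. It also covers single-channel *RAED*, where energy can be absorbed into station-dependent deadlines. For identical machines with time windows, better ratios are given in [3]–[5]. For the generalized assignment problem (GAP), the ratio $1-1/e$ is obtained in [6] and slightly exceeded by Feige and Vondrák [7]. The weighted preemptive problem on unrelated machines has a $(1-1/e-\varepsilon)$-approximation [8]. In none of these models do the machines share a battery.

Unweighted interval selection under a time-varying capacity has a constant-factor approximation [9], but unused capacity cannot be stored there. Schieber, Samineni and Vahidi [10] give a $1/2$-approximation for unit-length jobs on one harvesting device. We know of no earlier guarantee for *RAED* with multiple channels.

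We borrow several ideas. Sampling one bounded-size configuration per time block comes from [2], and reading the blocks off a fractional solution comes from [3]. Reusing the room left by duplicated jobs appears in [4]. Drawing two samples per bin and reallocating between them follows [7]. The new ingredients are the two lemmas on battery constraints and the rounding that combines them.

### B. Contributions

- We prove a decomposition lemma for batteries. Up to a small loss, a fractional solution splits into bins of bounded mass that interact only through a few cardinality constraints.
- We prove that any two schedules of an EBS can be mixed according to a conflict graph with linearly many edges.
- We obtain a randomized $(1-1/e+\delta)$-approximation for *RAED*. It extends to finite batteries, release times and time-varying rates under non-preemptive transmission (Theorem 1).
- For transmissions to listed groups of bounded size, we show that the approximation threshold tends to $1-1/e$ as the bound grows. We also give a fairness guarantee (Theorem 2).

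### C. Organization

Section II presents the model. Section III gives a linear relaxation and the complexity picture. Section IV decomposes the battery constraints, and Section V develops the rounding. Section VI proves the theorems, and Section VII concludes.

## II. System Model

There are $B$ EBSs, $C$ channels, $U$ users and a frame of $T$ slots. EBS $b$ harvests an integer amount $A_{b,t}\ge0$ of energy in slot $t$. Its battery capacity is $Z_b\in\{0,1,2,\dots\}\cup\{\infty\}$. Using one channel for one slot costs one unit. The arrivals are listed slot by slot, so the input has length at least $T$. We drop the index $b$ when the EBS is fixed.

If $h_t$ channels are active in slot $t$, the battery level evolves as
$$z_0=0,\qquad z_t=\min\{Z,\ z_{t-1}+A_t-h_t\}.\tag{1}$$
Energy causality requires $z_t\ge0$ for all $t$, and thus bounds the total consumption of each slot. Write $A(J)$ for the arrivals in an interval $J$ of slots, and put $E(t)=A([1,t])$. Unrolling (1) shows that causality is equivalent to
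$$\sum_{r\in J}h_r\le \operatorname{cap}(J):=\min\{E(t),\ Z+A(J)\}\qquad\text{for all }J=[s,t].\tag{2}$$

**Definition 1 (Transmissions and schedules).** A *transmission* $f=(u,b,c,I_f)$ serves user $u$ from EBS $b$ on channel $c$ during the interval $I_f$. A set of transmissions is *feasible* if it satisfies (2) at every EBS and no two of its members overlap on the same channel of the same EBS. A *schedule* is a feasible set whose members serve distinct users.

In *generalized RAED*, we are given a list $\mathcal F$ of admissible transmissions and seek a largest schedule in $\mathcal F$. Its size is denoted by OPT. The list can express release times, deadlines and time-varying rates.

In the model of [1], $Z_b=\infty$, and user $u$ needs $\nu_{u,b}^c$ slots in $[1,d_u]$ on a single pair $(b,c)$. The numbers $\nu_{u,b}^c$ are inputs. Arrivals may be real, but rounding $E(t)$ down changes nothing. Preemption is allowed, but it does not help.

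**Lemma 1.** *RAED is the case of generalized RAED in which $Z_b=\infty$ and $\mathcal F$ contains all $(u,b,c,I)$ with $I\subseteq[1,d_u]$ and $|I|=\nu_{u,b}^c$.*

*Proof.* Take a preemptive solution and one channel. Reschedule its users without preemption, in deadline order and as late as possible, temporarily allowing slots below $1$. Fix $t\ge0$. Choose $t'\ge t$ such that slots $t+1,\dots,t'$ are busy and slot $t'+1$ is idle. All users placed up to $t'$ have deadlines at most $t'$. The original solution gives them at most $t'-t$ slots after $t$, so it uses at least as many slots up to $t$ as the new one. For $t=0$, this shows that no slot below $1$ is used. For $t>0$, it shows that cumulative consumption has not increased. ∎

## III. Problem Formulation and Complexity Analysis

### A. Problem Formulation

Fix $\varepsilon$ such that $1/\varepsilon$ is an integer and $\varepsilon\le1/30$. Put $k_{\max}=\varepsilon^{-10/\varepsilon}$.

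For a vector $x\ge0$ indexed by $\mathcal F$, the *mass* of a set $Q$ is $x(Q)=\sum_{f\in Q}x_f$, and $|x|=x(\mathcal F)$. Let $h(x,J)=\sum_f x_f|I_f\cap J|$, summed over the transmissions of the EBS under discussion. Define $h(S,J)$ in the same way for a set $S$. Let $\mathcal F_u$ be the set of transmissions serving $u$.

**Definition 2 (Regions).** A *region* consists of all transmissions contained in a given interval, either at one EBS or on one channel of one EBS. A *$k$-configuration* of a region $R$ is a schedule $S\subseteq R$ with $0\le|S|\le k$.

The relaxation (P) maximizes $|x|$ over $x,y\ge0$ subject to
$$x(\mathcal F_u)\le1\qquad\text{for all }u,\tag{Pa}$$
$$x(\{f\text{ on }(b,c):t\in I_f\})\le1\qquad\text{for all }b,c,t,\tag{Pb}$$
$$h(x,J)\le\operatorname{cap}(J)\qquad\text{for all }b,J,\tag{Pc}$$
$$\sum_{S\ni f}y_{R,k,S}=x_f\quad(f\in R),\qquad \sum_S y_{R,k,S}=1+\frac{x(R)}k.\tag{Pd}$$
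Constraint (Pd) is imposed for every region $R$ and every integer $1\le k\le k_{\max}$, with $S$ ranging over the $k$-configurations of $R$.

Every schedule gives a feasible solution. Indeed, its $r$ members in $R$ split into $\lceil r/k\rceil\le1+r/k$ configurations, and the empty configuration takes the remaining weight. Hence the value of (P) is at least OPT. For fixed $\varepsilon$, (P) has polynomial size.

### B. Complexity Analysis

Unit-profit GAP is APX-hard with two item sizes and a common constant capacity [11]. Taking the bins to be channels shows that *RAED* has no polynomial-time approximation scheme unless P = NP, even with one EBS. Table I lists the positive results.

**Table I. Approximation ratios**

| Case | In [1] | From [2] | This paper |
|---|---|---|---|
| One channel, many EBSs | $1/2$ | $1-1/e-\varepsilon$ | $1-1/e+\delta$ |
| Many channels, one EBS | heuristic | not covered | $1-1/e+\delta$ |
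| Many channels, many EBSs | heuristic | not covered | $1-1/e+\delta$ |

*Remark.* The shared battery defeats the usual greedy rules. Take one EBS with $m+1$ identical channels, $A_1=m$, $A_{m+2}=m^2$ and no other arrivals. User $0$ needs $m$ slots by deadline $m$. Users $1,\dots,m$ each need $m+1$ slots by deadline $2m+1$. These $m$ users can be served together, but serving user $0$ excludes all of them. Shortest-first serves one user. So does the rule underlying the heuristic of [1], which scans by deadline and drops the longest request on a conflict.

## IV. Decomposition of the Battery Constraints

Where few transmissions compete for the same energy, we cut the frame at small cost. Where many compete, we control energy by counting transmissions. The next lemma combines the two.

**Lemma 2.** *Let $x$ satisfy (Pb) and (Pc). In polynomial time one can find an integer $k\le k_{\max}$, disjoint regions $R_i$, bins $D_i\subseteq R_i$ with union $D$, and a family $\mathcal Q$ of test sets $Q\subseteq D$ with the following properties.*

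1. *$x(D)\ge(1-8\varepsilon)|x|$, and $x(D_i)\le\varepsilon k$ for all $i$.*
2. *$|\mathcal Q|\le\varepsilon^2|x|/(2k)$.*
3. *Let $S\subseteq D$. Suppose that every $S\cap D_i$ is feasible and that $|S\cap Q|\le(1-4\varepsilon)x(Q)$ for all $Q\in\mathcal Q$. Then $S$ can be made feasible in polynomial time by deleting at most $\varepsilon|S|+3\varepsilon|x|$ members.*

*Proof.* Restrict attention to the support of $x$. We discard some transmissions, and $D$ will be the set of final *survivors*. Masses refer to the original $x$.

We use the following *merging fact*. A nonnegative sequence with sum $\Sigma$ splits into at most $2\Sigma/L+1$ runs, each a single term or of sum at most $L$. To see this, start from single terms and merge adjacent runs while their total is at most $L$.

**Step 1: Windows.** Split the frame of each EBS into *windows*. The window that starts at $s$ ends at the first $t\ge s$ with
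$$A([s,t])\ge\min\{Z,\ E(s-1)/\varepsilon\},\tag{3}$$
or at $T$ if there is no such $t$. The *load* of a window is the mass of the transmissions of that EBS that meet it. The *endpoints* of a transmission are its first and last slots.

Consider the $1/\varepsilon$ disjoint ranges $(\varepsilon^{-10r},\varepsilon^{-10(r+1)}]$, $0\le r<1/\varepsilon$. For one of them, say $(H,H']$, the transmissions with an endpoint in a window whose load lies in that range have mass at most $2\varepsilon|x|$. Discard them. Call a window *thin* if its load is at most $H$, *thick* if it exceeds $H'$, and *medium* otherwise. Put
$$K=H/\varepsilon,\qquad k=H/\varepsilon^2,\qquad L=\varepsilon H'=H/\varepsilon^9 .$$

**Step 2: Segments.** A *heavy segment* is a maximal run of non-thin windows that contains a thick window. A transmission meeting that thick window either starts in the segment or meets the preceding thin window. So mass at least $H'-H\ge L$ starts in each heavy segment, and there are at most $|x|/L$ heavy segments.

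Declare every thin window adjacent to a heavy segment a *separator*. In addition, scan the thin windows of each EBS, adding up the mass that starts in them. Whenever the total reaches $K$, declare the current window a separator and reset the total. There are at most $2|x|/L+|x|/K\le3|x|/K$ separators. Discard all transmissions that meet one. Their mass is at most $3|x|H/K=3\varepsilon|x|$.

The windows that are neither separators nor in heavy segments form maximal runs, called *light segments*. Every survivor lies in one segment. Survivors of a light segment start in its thin windows, so their mass is less than $K$. Every segment starts at slot $1$ or directly after a separator.

**Step 3: Test sets.** Weight each window by the mass of the transmissions with an endpoint in it. The weights sum to at most $2|x|$. By the merging fact, the heavy segments split into at most $5|x|/L$ *stages*, each a single window or a run of total weight at most $L$.

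*(a) A stage $\Gamma$ with several windows.* Use one test set $Q$, consisting of the survivors that meet $\Gamma$. Let $\sigma$ be the mass of all transmissions of this EBS that contain $\Gamma$.

If $\Gamma$ has only medium windows, no survivor has an endpoint in it, so $x(Q)\le\sigma$. If $\Gamma$ has a thick window, then $\sigma\ge H'-L\ge L/(2\varepsilon)$, so $x(Q)\le\sigma+L\le(1+2\varepsilon)\sigma$. In both cases, a set $S$ as in property 3 satisfies
$$h(S,\{t\})\le(1-4\varepsilon)(1+2\varepsilon)\,h(x,\{t\})\qquad(t\in\Gamma).\tag{4}$$

*(b) A stage with one window $[s,t]$.* Put $m=\min\{Z,E(s-1)\}$. If $t>s$, then $A([s,t-1])<m/\varepsilon$ by (3). Apply the merging fact to these arrivals with threshold $\varepsilon m$, and keep slot $t$ separate. This splits the window into at most $2\varepsilon^{-2}+2$ *cells*, each a single slot or with arrivals at most $\varepsilon m$.

For a cell $W$, let $F_W$ be the set of transmissions of this EBS that meet $W$ without containing it. If $F_W$ is nonempty, let $a$ be the $x$-weighted mean of $|I_f\cap W|$ over $F_W$. Discard the members with $|I_f\cap W|>a/\varepsilon$, whose mass is at most $\varepsilon x(F_W)$. Every member of $F_W$ has an endpoint in $W$, so the total loss over all cells is at most $2\varepsilon|x|$.

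Group the survivors in $F_W$ into at most $\varepsilon^{-2}$ test sets by the value of $\lceil|I_f\cap W|/(\varepsilon a)\rceil$. The survivors that contain $W$ form one more test set. Rounding the overlaps up to multiples of $\varepsilon a$ adds at most $\varepsilon a\,x(F_W)\le\varepsilon h(x,W)$ to the fractional consumption. Hence a set $S$ as in property 3 satisfies
$$h(S,W)\le(1-4\varepsilon)(1+\varepsilon)\,h(x,W).\tag{5}$$

Each stage has at most $3\varepsilon^{-4}$ test sets. Therefore $|\mathcal Q|\le15\varepsilon^{-4}|x|/L=15\varepsilon^3|x|/k$, which gives property 2.

**Step 4: Bins.** Each light segment defines one region of its EBS.

In a heavy segment, treat each channel separately. Scan the slots, adding up the mass that starts on that channel. Whenever the total reaches $K$, mark the slot and reset the total. Discard the transmissions on that channel that contain a marked slot. By (Pb), the total loss is at most $|x|/K\le\varepsilon|x|$. Each maximal unmarked run defines one region of that channel.

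Let $D_i$ be the survivors in region $R_i$. Then $x(D_i)\le K=\varepsilon k$. The four losses sum to at most $8\varepsilon|x|$, so property 1 holds.

**Step 5: Each segment is feasible by itself.** Let $S$ be as in property 3. Different bins never use the same channel of an EBS in the same slot, so $S$ has no channel conflict. Its part in a light segment is feasible by hypothesis.

Let $S'$ be the part of $S$ in the heavy segments of one EBS. Regard every slot not yet in a cell as a cell by itself. Since $(1-4\varepsilon)(1+2\varepsilon)^2\le1$, (4) and (5) give $h(S',W)\le h(x,W)/(1+2\varepsilon)$ for every cell $W$.

For $J=[s,t]$, let $J'$ be the union of the cells that meet $J$. Passing from $J$ to $J'$ adds at most $\varepsilon Z$ arrivals on each side, and at most $\varepsilon E(t)$ on the right. Thus $\operatorname{cap}(J')\le(1+2\varepsilon)\operatorname{cap}(J)$. By (Pc),
$$h(S',J)\le\frac{h(x,J')}{1+2\varepsilon}\le\operatorname{cap}(J).$$

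**Step 6: Joining the segments.** Let $S'$ now be the part of $S$ in one segment that follows a separator $[s,t]$. This separator is not the last window, so it satisfies (3). We make $S'$ feasible even when the battery is empty before slot $s$. Since $S'$ satisfies (2), the only further condition is
$$h(S',[s,t'])\le A([s,t'])\qquad\text{for all }t'>t.\tag{6}$$

If $A([s,t])\ge Z$, then (6) follows from (2) applied to $[t+1,t']$.

Otherwise $E(s-1)\le\varepsilon A([s,t])$. By (2), condition (6) is never violated by more than $E(s-1)$. At the first violating $t'$, if there is one, the consumption exceeds $A([s,t])\ge E(s-1)/\varepsilon$. Delete the $\lceil\varepsilon|S'|\rceil$ members with the largest overlap with $[s,t']$. This saves at least $E(s-1)$ units by time $t'$, so (6) holds at $t'$ and afterwards.

Recursion (1) is monotone in the battery level. By induction over the segments, the remaining set is feasible. We deleted at most $\varepsilon|S|$ members plus one per separator, and there are at most $3\varepsilon|x|$ separators. ∎

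## V. Rounding

### A. Mixing Two Schedules

**Lemma 3.** *Let $X$ and $Y$ be feasible sets of one EBS, regarded as disjoint copies. There is a bipartite graph $G(X,Y)$ on $X\sqcup Y$, with at most $6(|X|+|Y|)$ edges, in which every independent set is feasible.*

*Proof.* Put $N=|X|+|Y|$. First join members of $X$ and $Y$ that overlap on the same channel. Charge each such edge to an end whose first slot lies in the other interval. No vertex is charged twice, so there are at most $N$ such edges.

*Pairs.* Sweep the slots. In each slot, pair unpaired running members of $X$ with unpaired running members of $Y$ until one side is exhausted. A pair lasts until one of its members ends. Join the members of every pair, which adds at most $N$ edges.

Let $h^X_t,h^Y_t$ be the consumptions. A *phase* is a maximal interval on which $h^Y_t-h^X_t$ has a constant nonzero sign. A maximal interval during which a transmission is unpaired lies in one phase. It begins at that transmission's first slot or just after its partner ends. Hence there are at most $2N$ such intervals.

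*Tokens.* In each slot, every unpaired running member of $Y$ owns a *plus token*, and every unpaired running member of $X$ owns a *minus token*. Let $w^X_t=z^X_{t-1}+A_t-h^X_t-z^X_t\ge0$ be the overflow under $X$, and define $w^Y_t$ likewise. Add $|w^Y_t-w^X_t|$ ownerless tokens in slot $t$, with the sign of $w^Y_t-w^X_t$. Then $z^X_t-z^Y_t$ equals the number of plus tokens minus the number of minus tokens up to slot $t$.

Couple the $r$th plus token with the $r$th minus token in time order. A token without a mate forms a couple by itself. A couple is *open at $t$* if exactly one of its tokens lies in $[1,t]$. We have:

$(*)$ Exactly $|z^X_t-z^Y_t|$ couples are open at $t$, and their tokens in $[1,t]$ all have the sign of $z^X_t-z^Y_t$.

Consider the couples whose two tokens are both owned and whose plus token comes first. Their two tokens lie in different phases. List their plus tokens by phase and, within a phase, by owner. Do the same for their minus tokens, and recouple the $r$th entries of the two lists. The phase of each $r$th entry is unchanged, so each plus token still precedes its mate. Hence $(*)$ is preserved.

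Join the owners of each new couple. Along the lists, the two owners change only when some combination of owner and phase is exhausted. This adds at most $2N$ edges. Treat the owned couples whose minus token comes first in the same way. The graph has at most $6N$ edges in total.

*Feasibility.* An independent set $S$ has no channel conflict. Select the couples whose plus token is owned by a member of $S$. Starting from $(h^X,w^X)$, add one in the slot of each selected plus token and subtract one in the slot of each selected minus token. Owned tokens change $h$, and ownerless tokens change $w$.

The resulting $w$ is nonnegative. By $(*)$, the resulting level $\sum_{r\le t}(A_r-h_r-w_r)$ lies between $z^X_t$ and $z^Y_t$, and hence in $[0,Z]$. By induction on (1), any consumption at most $h$ keeps the battery at or above this level.

Finally, $S$ consumes at most $h$ in every slot. Each pair contains at most one member of $S$. An unpaired member of $S\cap Y$ has its token selected. An unpaired member of $S\cap X$ does not, because $S$ is independent. ∎

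For $|X|,|Y|\le k$ with $k$ fixed, such a graph can be found by exhaustive search. We fix one for each ordered pair.

### B. Description of `ROUND`

The input consists of disjoint bins $D_i$, each belonging to one EBS. Each bin has an explicit distribution over schedules of size at most $k$ contained in it. Let $p_f$ be the probability that $f$ is drawn. Put $p_{iu}=p(D_i\cap\mathcal F_u)$ and $p_u=\sum_ip_{iu}$, and assume that $p_u\le1$ for all $u$.

For an integer $\Delta\ge1$, define
$$n=240\Delta,\quad\beta=\frac1{1440\Delta},\quad\rho=e^{-4}\big(1-e^{-\beta/(4n)}\big)^n,\quad g(\Delta)=4^{-121}\,\frac\rho8\Big(\frac\rho{6n}\Big)^n.$$
Let $\Delta_1=1$ and $\Delta_{s+1}=\lceil24/g(\Delta_s)\rceil$, an increasing sequence. Fix positive rationals $g_*$ and $\alpha$ such that $g_*\le g(\Delta)$ and $\alpha\le\beta/(20n)$ for each $\Delta\in\{\Delta_1,\dots,\Delta_{120}\}$. These are absolute constants.

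A user is *spread* if $p_u\ge1-\alpha$ and $p_{iu}\le\alpha$ for all $i$. The procedure has two cases.

**Case A.** The users that are not spread carry mass at least $g_*|p|/4$. Perform step 1 below and return the held copies.

**Case B.** Otherwise, erase those users from all configurations, and let $P$ be the remaining mass. For two independent samples $X_i,Y_i$ from each bin, the graphs $G_i=G(X_i,Y_i)$ have at most $12P$ edges in expectation. Choose $s\le120$ such that at most $P/10$ edges, in expectation, have an $X$-end with degree in $(\Delta_s,\Delta_{s+1}]$. Put $\Delta=\Delta_s$ and $\Delta'=\Delta_{s+1}$, and perform steps 1–4.

1. Draw each $X_i$ independently. Its members are *primary copies* of their users and receive independent uniform priorities. Each user with a primary copy *holds* the one of highest priority.
2. Draw each $Y_i$ independently. Its members are *secondary copies*, each *active* independently with probability $1/4$.
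3. Evict every held copy whose degree in $G_i$ exceeds $\Delta'$.
4. While some user that has not yet moved has an active copy with no held neighbor, *move* the user to that copy. The user gives up its held copy, if it has one.

Return the copies still held together with those to which users moved.

### C. Analysis of `ROUND`

**Lemma 4.** *There is an absolute constant $\delta_0>0$ for which the output $S$ has the following properties. It serves distinct users, every $S\cap D_i$ is feasible, and*
$$\mathbb E|S|\ge(1-1/e+\delta_0)|p|,\tag{7}$$
$$\mathbb E\big(|S\cap Q|-(1+\varepsilon)p(Q)\big)^+\le k/\varepsilon\qquad\text{for every fixed set }Q.\tag{8}$$

*Proof.* The users are distinct by construction. The set of held copies only shrinks. So in Case B, $S\cap D_i$ is independent in $G_i$ and hence feasible. In Case A it is a subset of $X_i$.

**Proof of (8).** Let $\xi$ count the copies in $Q$ held after step 1. Let $\zeta$ count the active copies in $Q$, with $\zeta=0$ in Case A. Then $|S\cap Q|\le\xi+\zeta$.

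We claim that $\mu:=\mathbb E(\xi+\zeta)\le p(Q)$. This is clear in Case A. In Case B, the user of a given primary copy has no other primary copy with probability at most $e^{-(1-2\alpha)}\le1/2$. Thus $f$ is held with probability at most $3p_f/4$, and it is active with probability $p_f/4$.

The variables $\xi$ and $\zeta$ are independent. Since $\zeta$ is a sum of independent terms in $[0,k]$, we have $\operatorname{Var}\zeta\le k\,\mathbb E\zeta$.

Let $\xi^{(i)}$ be the value of $\xi$ after resampling $X_i$ and its priorities. The Efron–Stein inequality [12, Theorem 3.1] states that $\operatorname{Var}\xi\le\sum_i\mathbb E[((\xi-\xi^{(i)})^+)^2]$. Resampling affects at most $2k$ users. A user counted by $\xi$ stops being counted only if its held copy is in bin $i$ or the new sample serves it. Hence $\sum_i\mathbb E(\xi-\xi^{(i)})^+\le2\,\mathbb E\xi$, and $\operatorname{Var}\xi\le4k\,\mathbb E\xi$.

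So $\operatorname{Var}(\xi+\zeta)\le4k\mu$. If $\mu=0$, there is nothing to prove. Otherwise apply $(v-a)^+\le v^2/(4a)$ with $v=\xi+\zeta-\mu$ and $a=\varepsilon\mu$ to obtain (8).

**Proof of (7) in Case A.** User $u$ has a primary copy with probability
$$1-\prod_i(1-p_{iu})\ge1-e^{-p_u}\ge(1-1/e)p_u.\tag{9}$$
Suppose that $u$ is not spread. If $p_u<1-\alpha$, use the strict decrease of $(1-e^{-v})/v$. If some $p_{iu}>\alpha$, the product is at most $(1-\alpha)e^{\alpha}e^{-p_u}$, and $(1-\alpha)e^\alpha<1$. In either case the probability is at least $(1-1/e+\alpha')p_u$, where $\alpha'>0$ depends only on $\alpha$. So (7) holds with $\delta_0=\alpha'g_*/4$.

**Proof of (7) in Case B.** Call a user *rescued* if it has no primary copy and moves. We show that at least $g(\Delta)P$ users are rescued in expectation. This suffices, because the expected number of evictions is at most $12P/\Delta'\le g(\Delta)P/2$. Together with (9), it gives
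$$\mathbb E|S|\ge(1-1/e+g_*/2)P\ge(1-1/e+g_*/4)|p|.$$

To rescue a user, we must clear the neighbors of one of its secondary copies. Neighbors whose users are often drawn without it can be served elsewhere. The others almost always accompany it, and we move them to the bin of its other secondary copy.

*Near and far users.* Let $\lambda(i,X)$ be the probability that bin $i$ draws $X$. Let $\Omega_u$ be the set of pairs $(i,X)$ such that $X$ serves $u$, so that $\lambda(\Omega_u)=p_u$. Call $v$ *near* $w$ if $\lambda(\Omega_v\triangle\Omega_w)\le\beta$, and *far* from $w$ otherwise. Since $|p_v-p_w|\le\alpha$, a far user satisfies
$$\lambda(\Omega_v\setminus\Omega_w)\ge(\beta-\alpha)/2.\tag{10}$$

*Witnesses.* A *witness* is a tuple $(w;j,X,Y;i,X',Y')$. Here $X,Y$ are configurations of bin $j$, $X',Y'$ are configurations of bin $i$, and both $Y$ and $Y'$ serve $w$. Its weight is $\lambda(j,X)\lambda(j,Y)\lambda(i,X')\lambda(i,Y')$. The total weight of all witnesses is $\sum_wp_w^2\ge0.99P$.

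For a witness, define three sets of users:

- $N$ contains the users of those neighbors of $w$'s copy in $G(X,Y)$ that have degree at most $\Delta$.
- $N^*$ contains the members of $N$ that are near $w$.
- $N'$ contains the users of the neighbors, in $G(X',Y')$, of the copies in $Y'$ of users in $N^*$.

A witness is *good* if none of the following defects occurs. We bound the weight of each.

(a) $i=j$, or $X$ or $X'$ serves $w$. The weight is at most $3\alpha P\le0.03P$.

(b) The copy of $w$ has more than $120$ neighbors in $G(X,Y)$. The weight is at most $12P/120=0.1P$.

(c) That copy has a neighbor with degree in $(\Delta,\Delta']$. The weight is at most $0.1P$, by the choice of $s$.

(d) Defect (b) is absent, but $Y'$ misses a user $u\in N^*$. Since $\lambda(\Omega_w\setminus\Omega_u)\le\beta$, the weight is at most $120\beta P$.

(e) $|N'|>120\Delta$. Count triples consisting of a witness, a user $u\in N^*$, and an edge of $G(X',Y')$ joining the copy of $u$ in $Y'$ to a copy of some user $v$. The choices of $(i,X',Y')$ and the edge have total weight at most $12P$. The choices of $(j,X)\in\Omega_u$ and $Y$ then have weight at most $1$, and at most $\Delta$ choices of $w$ remain. So the triples have weight at most $12\Delta P$, and this defect has weight at most $0.1P$.

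(f) Some $v\in N'$ is near $w$ but is not served by $X$. In a corresponding triple, $\lambda(\Omega_u\triangle\Omega_v)\le2\beta$ and $(j,X)\in\Omega_u\setminus\Omega_v$. The count in (e) now gives weight at most $24\beta\Delta P$.

Defects (d) and (f) together have weight at most $144\beta\Delta P=0.1P$. Hence the good witnesses have total weight at least $P/2$.

*Success of a good witness.* Condition on $(X_j,Y_j,X_i,Y_i)=(X,Y,X',Y')$, an event whose probability is the weight of the witness. Put $V=N\cup N'$, so that $|V|\le n$. Every near user in $V$ is served by $X$. The witness *succeeds* if all of the following hold:

- (S1) No bin other than $i$ and $j$ draws a copy of $w$.
- (S2) Every far user in $V$ has a primary copy outside bins $i$ and $j$.
- (S3) After step 1, the near users in $V$ hold their copies in bin $j$, and the far users in $V$ hold copies outside $i$ and $j$.
- (S4) The copy of $w$ in $Y$ and the copies of $N^*$ in $Y'$ are active.

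Suppose that the witness succeeds. No user of $N'$ holds a copy in bin $i$, so every user of $N^*$ has moved by the end of step 4. The other users of $N$ hold no copy in bin $j$. By (c), the remaining neighbors of $w$'s copy have degree above $\Delta'$ and are not held after step 3. Thus $w$ also moves. By (a) and (S1), it is rescued.

*Probability of success.* Event (S1) has probability at least $\prod_l(1-p_{lw})^2\ge e^{-4}$.

For a far user $v\in V$ and a bin $l\notin\{i,j\}$, let $r_{lv}\le\alpha$ be the probability that $X_l$ serves $v$ but not $w$. By (10), $\sum_lr_{lv}\ge(\beta-5\alpha)/2$. Let the far users take turns choosing the remaining bin with the largest $r_{lv}$. Each choice of $v$ is worth at least as much to $v$ as every choice made before its next turn. The choices before its first turn are worth at most $n\alpha$. So the bins chosen by $v$ have total value at least
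$$\frac{\beta-5\alpha}{2n}-\alpha\ge\frac\beta{4n}.$$
Given (S1), the bins remain independent, and $X_l$ serves $v$ with probability at least $r_{lv}$. Different far users have chosen disjoint sets of bins. Hence (S1) and (S2) hold together with probability at least $\rho$.

Given the witness, the users in $V$ have at most $3n$ primary copies in expectation. By Markov's inequality, with probability at least $\rho/2$, (S1) and (S2) hold and there are at most $6n/\rho$ such copies. In that event (S3) has probability at least $(\rho/6n)^n$. Independently, (S4) has probability at least $4^{-121}$. The witness therefore succeeds with probability at least $4g(\Delta)$.

In any outcome, (S1) leaves at most two successful witnesses per user, corresponding to the two orders of $i$ and $j$. The expected number of rescued users is thus at least $\frac12\cdot4g(\Delta)\cdot\frac P2=g(\Delta)P$. Taking $\delta_0=\min\{\alpha',1\}\,g_*/4$ completes the proof. ∎

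## VI. Approximation Algorithms for Multiple Channels

### A. Single-User Transmissions

The algorithm `ALG-RAED` works as follows.

1. Solve (P) and apply Lemma 2 to $x$.
2. Give bin $D_i$ the following distribution. Draw a $k$-configuration $S$ of $R_i$ with probability $y_{R_i,k,S}/(1+x(R_i)/k)$ and intersect it with $D_i$. With probability $5\varepsilon$, replace the result by the empty set.
3. Apply `ROUND`.
4. For each $Q\in\mathcal Q$, delete chosen members of $Q$ until at most $(1-4\varepsilon)x(Q)$ remain.
5. Make the deletions in property 3 of Lemma 2.

**Theorem 1.** *There is an absolute constant $\delta>0$ such that, for a suitable fixed $\varepsilon$, `ALG-RAED` runs in polynomial time and always returns a schedule for generalized RAED. Its expected size is at least $(1-1/e+\delta)\,\mathrm{OPT}$. In particular, this guarantee holds for RAED with any numbers of EBSs and channels, with or without preemption.*

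*Proof.* The output is a schedule by Lemmas 2 and 4. All distributions have polynomial support, so all steps take polynomial time.

By (Pd), every $f\in D_i$ has
$$p_f=\frac{(1-5\varepsilon)\,x_f}{1+x(R_i)/k}.$$
Thus $p\le x$, and (Pa) gives $p_u\le1$. The regions are disjoint and $x(D_i)\le\varepsilon k$. Therefore
$$|p|\ge(1-5\varepsilon)\sum_i\big(x(D_i)-\varepsilon x(R_i)\big)\ge(1-14\varepsilon)|x|.\tag{11}$$

We also have $(1+\varepsilon)p(Q)\le(1-4\varepsilon)x(Q)$. By (8), step 4 deletes at most $k/\varepsilon+1\le2k/\varepsilon$ transmissions per test set in expectation. By property 2, this is at most $\varepsilon|x|$ in total.

Combining (7), (11) and property 3, the expected size of the output is at least
$$(1-\varepsilon)\big[(1-1/e+\delta_0)(1-14\varepsilon)-\varepsilon\big]|x|-3\varepsilon|x|\ \ge\ (1-1/e+\delta_0-19\varepsilon)|x|.$$
Take $\varepsilon\le\delta_0/38$ and $\delta=\delta_0/2$. The last assertion follows from Lemma 1. ∎

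### B. Multiuser Transmissions and Fairness

Now let each listed transmission carry a nonempty group of at most $M$ users, as in multicast. It still occupies one channel and costs one unit per slot. The objective is the number of distinct users served. For fixed $M$, we may add all nonempty subgroups to the list and require the groups in a schedule to be disjoint. A *lottery* is a probability distribution over schedules.

**Theorem 2.** *Fix $M$ and $\eta>0$.*

1. *There is a randomized polynomial-time $(1-1/e-\eta)$-approximation.*
2. *Given rational numbers $q_u$ that are the service probabilities of some lottery, one can sample in polynomial time a schedule with*
$$\sum_u\big((1-1/e)q_u-\Pr[u\text{ is served}]\big)^+\le\eta\sum_uq_u.$$

*Conversely, for every $\eta>0$ there is an $M$ for which no randomized polynomial-time $(1-1/e+\eta)$-approximation exists unless NP = RP.*

*Proof.* Let $\mathcal F_u$ be the set of transmissions whose group contains $u$. For part 1, maximize $\sum_ux(\mathcal F_u)$ in (P) and put $q_u=x(\mathcal F_u)$. For part 2, add the constraints $x(\mathcal F_u)=q_u$. They can be met because the feasible set of (P) is convex and contains every schedule. In both cases $|x|\le\sum_uq_u$.

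Lemma 2 does not refer to users, so it still applies. Run `ALG-RAED` with `ROUND` replaced by the union of one independent sample per bin. At the end, remove repeated users from the groups.

By (9), the union covers $u$ with probability at least $(1-1/e)p(\mathcal F_u)$. By (11), $\sum_u(q_u-p(\mathcal F_u))\le14M\varepsilon|x|$. The number of sampled members of $Q$ has mean $p(Q)$ and variance at most $kp(Q)$, so (8) holds again. Steps 4 and 5 therefore delete at most $5\varepsilon|x|$ transmissions in expectation, each carrying at most $M$ users. Taking $\varepsilon\le\eta/(19M)$ proves the inequality in part 2, and summing over the users gives part 1.

For the converse we use Feige's theorem on maximum coverage [13, Section 5]. For every $\eta'>0$, it is NP-hard to distinguish instances in which $r$ sets cover all elements from those in which any $r$ sets cover at most a $1-1/e+\eta'$ fraction. The sets in his construction have size bounded in terms of $\eta'$.

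Take $\eta'=\eta/2$, one EBS, one channel, $T=r$ and $A_t=1$ for all $t$. Let the elements be the users, and allow each set to be transmitted in any single slot. Independent repetitions of a $(1-1/e+\eta)$-approximation would then distinguish the two cases with one-sided error. ∎

*Remark.* Suppose that some lottery serves every user with probability $q$. Part 2, applied with $\eta^2$ in place of $\eta$, serves all but an $\eta$ fraction of the users with probability at least $(1-1/e-\eta)q$ each.

## VII. Conclusion

We showed that offline *RAED* with any numbers of stations and channels can be approximated within a constant above $1-1/e$. For non-preemptive transmissions, the same holds with finite batteries, release times and time-varying rates. The proof replaces each battery by bounded bins and a few counting constraints, and it uses a sparse conflict graph to reuse the energy released by duplicated users.

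The constant $\delta$ is extremely small and the algorithm is not practical, so we report no simulations. The exact approximation threshold for single-user transmissions remains undetermined. Our proofs also do not cover weighted users, power control, or preemption with finite batteries.
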